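# Width thresholds for the NTK of ReLU networks on individual datasets in any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a randomly initialized ReLU network must be for its neural tangent kernel (NTK) to be invertible on a given dataset. Sharp answers were known for random high-dimensional data, whereas the bounds in fixed dimension needed far more neurons than samples. We show that the threshold is given by a local parameter count. For data in general position on a sphere of fixed dimension, and networks with $L\ge3$ layers of width $\tilde\Omega(L^2)$, it equals the maximum of $\sqrt{|S|}/\min\{1,L\operatorname{diam}S\}$ over linearly dependent subsets $S$, up to logarithmic factors. Versions hold for shallow networks and in growing dimension. For $n$ uniform points and fixed depth, $\tilde\Theta(n)$ parameters are necessary and sufficient already in dimension four. An arbitrarily small extra power of $n$ in the width then makes the smallest eigenvalue inverse polynomial. The proofs use random slabs of the data and a peeling argument.

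## 1 Introduction

The NTK (Jacot et al., 2018) is invertible exactly when the linearized network can fit every labeling of the data, and its smallest eigenvalue controls how quickly gradient descent does so. A central purpose of bounding this eigenvalue is to learn how much overparameterization training needs. At least $n$ parameters are needed for $n$ samples. For random data whose dimension grows polynomially with $n$, about $n$ parameters also suffice (Montanari and Zhong, 2022; Bombari et al., 2022).

Karhadkar, Murray and Montúfar (2024) removed the assumptions on the distribution and the dimension. Their bounds depend on the separation $\delta$ of the closest pair of inputs, up to sign. In fixed dimension they require width $\tilde\Omega(n\delta^{-2})$ for shallow networks and a first layer of width $\tilde\Omega(n\delta^{-4})$ for deep ones. This leaves open whether low-dimensional data really need so many parameters, and which property of a dataset decides the required width. We answer both questions.

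Let $x_1,\dots,x_n\in\mathbb S^{d-1}$ be distinct, with $n,d\ge2$, and put $X=[x_1,\dots,x_n]$. The network has $L$ layers and hidden width $m$:
$$f_0(x)=x,\qquad f_l(x)=\sqrt{2/m}\,\sigma(W_lf_{l-1}(x))\quad(1\le l<L),\qquad f(x)=W_Lf_{L-1}(x)\in\mathbb R.$$
Here $\sigma$ is the ReLU, and the entries of $\theta=(W_1,\dots,W_L)$ are independent standard Gaussians. The NTK is $K=J^TJ$, where $J$ has columns $\nabla_\theta f(x_i)$.

For an integer $q\ge1$, define the shallow and deep *loads* of the data by
$$M_q=1+\max_{|S|>q}\frac{|S|/q}{\operatorname{diam}S},\qquad M_{q,L}=1+\max_{|S|>q}\frac{\min\{|S|/q,\sqrt{|S|}\}}{\min\{1,L\operatorname{diam}S\}}.$$
The maxima run over subsets of the data, and an empty maximum is zero. Let $M_q^\pm$ denote $M_q$ with diameters measured by $\operatorname{dist}_\pm(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$.

**Main contributions.**

- Theorems 1 and 6 show that the load is the width at which $K$ becomes invertible, for shallow and deep networks respectively. The necessary condition holds for every individual dataset. For data in general position in fixed dimension the sufficient condition matches it up to logarithms, subject to a condition on antipodal points when $L=2$.
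- The same theorems bound $\lambda_{\min}(K)$ below by an inverse polynomial once the width exceeds the threshold by any fixed power of $n$. This gives polynomial-time lazy training (Corollary 8).
- Corollary 7 computes the threshold for uniform data in every dimension $2\le d\le\sqrt n$. For deep networks it is $\tilde\Theta(\sqrt n)$ whenever $d\ge4$.

Section 2 reviews earlier work. Sections 3 and 4 state the results and outline the arguments, and the appendices contain the full proofs.

**Notations.** The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors. For $\epsilon\in(0,1/2)$ and $\gamma\in(0,1]$ we write
$$\Lambda=\log(nm/\epsilon),\qquad \Lambda_\gamma=\Lambda+\log(1/\gamma).$$
The data are *$(s,\gamma)$-independent* if $\|Xz\|\ge\gamma\|z\|$ whenever $z$ has at most $s$ nonzero entries. They are *$s$-independent* if this holds for some $\gamma>0$. Every dataset is $(1,1)$-independent, $\delta$-separation is $(2,\delta/\sqrt2)$-independence, and general position is $d$-independence. For $1\le q\le s$ we put $\omega=s/(s-q+1)$.

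We write $F_l=[f_l(x_1),\dots,f_l(x_n)]$ and $\hat p=p/\|p\|$. The space of vectors supported on $U$ is $\mathbb R^U$. Finally, $\operatorname{rank}_\mu(B|_V)$ is the number of singular values greater than $\mu$ of the restriction of $B$ to a subspace $V$.

## 2 Related work

**Prior work on width and the smallest eigenvalue.** Nguyen et al. (2021) treat deep ReLU networks with a layer of width $\tilde\Omega(n)$ on concentrated random data. Montanari and Zhong (2022) obtain shallow width $\tilde O(n/d)$ for uniform high-dimensional data. Bombari et al. (2022) obtain deep width $\tilde O(\sqrt n)$ for smooth activations and random data with $d=\Omega(\sqrt n)$.

For arbitrary separated data, Song (2026) bounds the smallest eigenvalue of the limiting derivative kernel below by $c\delta/\sqrt{\log n}$. Becchetti et al. (2026) obtain $c\delta^3/\log^{3/2}n$ for the limiting feature kernel. Inserting these bounds in the argument of Karhadkar, Murray and Montúfar (2024) gives widths $\tilde O(n/\delta)$ and $\tilde O(n/\delta^3)$, which remain superlinear in fixed dimension. Memorization with about $\sqrt n$ neurons is known for specially constructed weights (Yun et al., 2019).

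**Prior work on the rank of the Jacobian.** Karhadkar, Murray, Tseran and Montúfar (2024) estimate the number and volume of activation regions with a full-rank Jacobian. Their experiments suggest a linear threshold for shallow networks in fixed dimension, which Corollary 7 confirms up to logarithms for uniform spherical data with $d\ge3$. Grigsby et al. (2023) observe experimentally that depth makes rank deficiency more likely, and they identify inactive neurons as one cause. We know of no earlier characterization of the threshold for individual multivariate datasets.

**Prior work behind the proofs.** Comparing activation patterns on the two sides of one data point goes back at least to Du et al. (2019). Freezing the patterns and varying the weights algebraically is used by Karhadkar, Murray, Tseran and Montúfar (2024). Our peeling is modeled on erasure decoding (Luby et al., 2001). Lemma 5 builds on matroid sampling (Karger, 1998) and on the determinant potential of online row sampling (Cohen et al., 2016). Lemma 9 is a version of the known contraction of angles with depth; see Buchanan et al. (2021).

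## 3 Shallow networks

**Theorem 1.** *Let $L=2$ and $1\le q\le s$.*

*(a) For every dataset, $\mathbb P(K\succ0)\le Cm\sqrt{\log n}/M_d$.*

*(b) If the data are $s$-independent and $m\ge C\omega M_q^\pm\Lambda^3$, then $K\succ0$ with probability at least $1-\epsilon$.*

*(c) If the data are $(s,\gamma)$-independent, $t\in[1,\Lambda]$ is an integer and $m\ge Cn^{2/t}\omega M_q^\pm\Lambda_\gamma^6$, then with probability at least $1-\epsilon$,*
$$\lambda_{\min}(K)\ge\Big(\frac{\gamma\epsilon}{nm}\Big)^{Ct^2}.$$

The proof is in Appendix B. If all $\|x_i+x_j\|\ge1$, as happens for inputs $(x,1)/\sqrt2$ with a bias coordinate, then $M_q^\pm\le2M_q$. Some condition on antipodal points is needed. Indeed, $f(x)-f(-x)$ is linear, so $d+1$ antipodal pairs make $K$ singular at every width.

Apart from this issue, (a) and (b) match for data in general position. The choice $q=s=d$ leaves a gap of a factor $d$ and logarithms. For large $d$ one can take $s=d$ and $q=\lceil d/2\rceil$, so that $\omega\le2$. The two loads then differ by more than a constant factor only through subsets with between $d/2$ and $d$ points. The choice $q=s=1$ needs no independence assumption.

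### 3.1 Proof outline for Theorem 1

**1) Count the parameters available to a subset.** A neuron *switches* on $S$ if it is active at some points of $S$ and inactive at others.

**Lemma 2.** *(a) Suppose that no preactivation vanishes on $S$ and that $N$ hidden neurons switch on $S$. Then the columns of $J$ indexed by $S$ have rank at most $d(N+1)+N(N+1)/2$. If $L=2$, the rank is at most $d(N+1)$.*

*(b) A Gaussian neuron switches on a set of at most $n$ unit vectors of diameter $D$ with probability at most $CD\sqrt{\log n}$.*

This gives the necessary condition. The remaining steps give the converse.

**2) Subtract two nearby neurons.** For nonzero vectors $p_1,\dots,p_n$, let $D_w=\operatorname{diag}(\mathbf 1\{\langle w,p_i\rangle>0\})$. Let $w_a$ be the rows of $W_{L-1}$ and $v_a$ the entries of $W_L$. Taking the $p_i$ to be the columns of $Y=F_{L-2}$ and differentiating with respect to $W_{L-1}$ gives
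$$z^TKz\ge\frac2m\sum_{a=1}^m v_a^2\,\|YD_{w_a}z\|^2.\tag{1}$$

Given $h\in(0,1/2]$, put $\alpha=\pi h/2$. Take independent standard Gaussian vectors $u,u'$ and set
$$w=u\cos\alpha-u'\sin\alpha,\qquad w'=u\cos\alpha+u'\sin\alpha.$$
Both are standard Gaussian. The set $\mathcal S$ of indices where $D_w$ and $D_{w'}$ differ is a *slab of density $h$* on the $p_i$.

**Lemma 3.** *We have $\mathbb P(i\in\mathcal S)=h$ and $\mathbb P(j\in\mathcal S\mid i\in\mathcal S)\le4h/\operatorname{dist}_\pm(\hat p_i,\hat p_j)$.*

**3) Recover coordinates by peeling.** Let $Y$ be any matrix with columns $y_1,\dots,y_n$. Call $i\in U$ *$\kappa$-isolated in $U$* if $y_i$ is at distance at least $\kappa$ from the span of $\{y_j:j\in U\setminus\{i\}\}$. Call it *isolated* if this distance is positive. The vector $Y(D_w-D_{w'})z$ determines $z_i$ for every $i$ isolated in the slab. The next lemma shows that isolation on average is enough.

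**Lemma 4.** *Let $\|y_i\|\le2$, $\kappa\in(0,1]$ and $A\ge2$, and let $t$ be an integer with $A^t>n$. Suppose that a slab of density $h$, on any vectors $p_i$, satisfies*
$$\mathbb E\,\#\{i\in\mathcal S\cap T:\ i\text{ is not }\kappa\text{-isolated in }\mathcal S\cap T\}\le\frac{h|T|}{2A}\qquad\text{for all }T\subseteq[n].\tag{2}$$
*Put $\mu=(\kappa/(3n))^t$. Then every subspace $V\subseteq\mathbb R^n$ satisfies*
$$\mathbb E\operatorname{rank}_\mu(YD_w|_V)\ge\frac{h\dim V}{12\log 2n}.$$

**4) Return to independent neurons.** The conclusion of Lemma 4 concerns a single Gaussian neuron. The network therefore does not need to contain any nearby pairs.

**Lemma 5.** *Let $B_1,\dots,B_m$ be random matrices with $n$ columns, and let $p\in(0,1]$.*

*(a) Suppose that, conditionally on everything revealed before $B_a$, we have $\mathbb E\operatorname{rank}(B_a|_V)\ge p\dim V$ for all $V$. Then the matrices have a common nonzero kernel vector with probability at most $ne^{-pm}$.*

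*(b) Suppose that they are iid, $\|B_a\|\le b$, and $\mathbb E\operatorname{rank}_\mu(B_a|_V)\ge p\dim V$ for all $V$, where $0<\mu\le1\le b$. Let $A$ and $t$ be as in Lemma 4. If $m\ge CtAp^{-1}\log(2mb/\mu)\log(2t/\epsilon)$, then with probability at least $1-\epsilon$,*
$$\lambda_{\min}\Big(\sum_aB_a^TB_a\Big)\ge\Big(\frac{\mu^2}{4mb^2}\Big)^t.$$

When $L=2$, a slab of density slightly below $1/(\omega M_q^\pm)$ usually has at most $s$ points. These are linearly independent, which gives (2).

## 4 From shallow to deep networks

**Theorem 6.** *Let $L\ge3$, $m\ge CL^2\Lambda$ and $1\le q\le s$.*

*(a) For every dataset, $\mathbb P(K\succ0)\le Cm\Lambda^{3/2}/M_{d,L}+\epsilon$.*

*(b) If the data are $s$-independent and $m\ge C(\omega M_{q,L}+s)\Lambda^4$, then $K\succ0$ with probability at least $1-\epsilon$.*

*(c) If the data are $(s,\gamma)$-independent, $t\in[1,\Lambda]$ is an integer and $m\ge Cn^{2/t}(\omega L^2M_{q,L}+s)\Lambda_\gamma^6$, then with probability at least $1-\epsilon$,*
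$$\lambda_{\min}(K)\ge\Big(\frac{\gamma\epsilon}{nm}\Big)^{CLt^2}.$$

The proof is in Appendix C. The constants depend on none of $n$, $d$ and $L$. Parts (a) and (b) match as described after Theorem 1, and antipodal points are now harmless.

With $q=s=1$ the theorem applies to all datasets. For example, suppose that $|S|=O(n(\operatorname{diam}S)^2)$ whenever $|S|\ge2$. This holds for evenly spread points on a compact manifold of dimension at least two. Then $M_{1,L}=O(\sqrt n)$ in any ambient dimension.

The theorem also identifies the role of depth. Additional layers help on subsets of diameter below $1/L$, but they do not improve the global count. The proof of (a) shows, for fixed $\epsilon$, that $\operatorname{rank}K=\tilde O(dm+m^2)$ with probability $1-2\epsilon$, although the network has about $dm+Lm^2$ parameters.

**Corollary 7.** *Let the data be iid uniform on $\mathbb S^{d-1}$, where $2\le d\le\sqrt n$. Put $\beta=\frac{d+1}{d(d-1)}$ and*
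$$m^*=\begin{cases}n/d+n^\beta,&L=2,\\ \sqrt n+n^\beta/L,&3\le L\le n^{1/4}.\end{cases}$$
*As $n\to\infty$, $\mathbb P(K\succ0)\to1$ if $m\ge m^*\log^Cn$. Conversely, $\mathbb P(K\succ0)\to0$ if $m\le m^*/\log^Cn$, provided that $m\ge L^2\log^2n$ when $L\ge3$. For fixed $d$, $L$ and $\xi>0$, and $m=\lceil m^*n^\xi\rceil$, we have $\lambda_{\min}(K)\ge n^{-O(1)}$ with probability tending to one.*

The table compares these thresholds with the sufficient widths of Karhadkar, Murray and Montúfar (2024), for fixed $d$ and $L$ and up to logarithms.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Shallow, earlier sufficient width | not stated | $n^3$ | $n^{1+4/(d-1)}$ |
| Shallow, threshold | $n^{3/2}$ | $n$ | $n$ |
| Deep, earlier sufficient first-layer width | not stated | $n^5$ | $n^{1+8/(d-1)}$ |
| Deep, threshold | $n^{3/2}$ | $n^{2/3}$ | $n^{1/2}$ |

The eigenvalue bound gives a training guarantee in the centered and rescaled model of Chizat et al. (2019). Write $F(\theta)=(f(x_i;\theta))_{i\le n}$, and let $\theta_0$ be the initialization.

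**Corollary 8.** *Fix $L$ and $t$. Assume the hypotheses of Theorem 1(c) or 6(c), with $d,m,1/\gamma,1/\epsilon\le n^{O(1)}$. There are a scale $\alpha=n^{O(1)}$ and a step size such that, with probability $1-O(\epsilon)$, the following holds for all $y\in[-1,1]^n$. Gradient descent from $\theta_0$ on $\frac12\|\alpha(F(\theta)-F(\theta_0))-y\|^2$ shrinks the residual by a factor $1-n^{-O(1)}$ at every step.*

Thus, in any fixed dimension $d\ge4$, a deep network with $n^{1/2+\xi}$ neurons per layer fits arbitrary labels on uniform data in polynomially many steps.

### 4.1 Proof outline for Theorem 6

A slab may now contain many more than $d$ points, so we must show that most of their hidden features are isolated. We do this by cutting the slab with a second slab from an earlier layer. The two cuts account for the square root in the load.

**1) Follow the data through the layers.** Assume throughout that $m\ge CL^2\Lambda$.

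**Lemma 9.** *With probability at least $1-\epsilon$, for all $l<L$ and $i\ne j$,*
$$\tfrac12\le\|f_l(x_i)\|\le2,\qquad \|\hat f_l(x_i)-\hat f_l(x_j)\|\asymp\min\Big\{\|x_i-x_j\|,\frac1{l+1}\Big\}.$$

For $l\ge1$ put $g_{l,z}(u)=\sum_iz_i\sigma(\langle u,f_{l-1}(x_i)\rangle)$. Let $\mathbb P_u$ refer to a fresh standard Gaussian vector $u$.

**Lemma 10.** *There is $C_1\ge10$ such that, with probability at least $1-\epsilon$, for all $1\le l<L$, $z\ne0$ and $\eta>0$,*
$$\mathbb P_u(|g_{l,z}(u)|\ge\eta)\ge C_1|\operatorname{supp}z|\,\Lambda/m\quad\Longrightarrow\quad\|F_lz\|\ge\eta/\sqrt m.\tag{3}$$
*With $s_0=\lfloor m/(4C_1\Lambda)\rfloor$, this implies*
$$\|F_lz\|\ge\|F_{l-1}z\|/(4\sqrt m)\qquad\text{whenever }|\operatorname{supp}z|\le s_0.\tag{4}$$

Let $\mathcal E_l$ be the event that the conclusions of both lemmas hold up to layer $l$. It depends only on $W_1,\dots,W_l$.

**2) Show that slabs are rarely crowded.** From now on the data are $(s,\gamma)$-independent. Write
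$$M=M_{q,L},\qquad \bar M=LM,\qquad r_0=\frac1{2\bar M},\qquad \varrho_{ij}=\min\{\operatorname{dist}_\pm(x_i,x_j),1/L\}.$$
Assume $s\le s_0$ and $M\le m$, as the hypotheses of (b) and (c) guarantee. Call $j$ *far* from $i$ if $\|x_i-x_j\|>r_0$. By the definition of $M$, at most $q$ indices, including $i$ itself, are not far from $i$.

Hidden features have nonnegative entries, so $\operatorname{dist}_\pm$ equals Euclidean distance on their normalizations. By Lemmas 3 and 9 there is therefore a constant $C_0$ such that, on $\mathcal E_l$ with $l\ge0$, a slab $\mathcal S'$ of density $h'$ on the columns of $F_l$ satisfies
$$\mathbb P(j\in\mathcal S'\mid i\in\mathcal S')\le\pi_{ij}:=\min\{1,C_0h'/\varrho_{ij}\}.\tag{5}$$
Call $i\in U$ *crowded in $U$* if the sum of $\pi_{ij}$ over those $j\in U$ that are far from $i$ exceeds $(s-q+1)/2$. This notion depends on $h'$ but not on the weights.

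**Lemma 11.** *On $\mathcal E_l$ with $l\ge1$, a slab $\mathcal S$ of density $h$ on the columns of $F_l$ satisfies*
$$\mathbb P(i\text{ is crowded in }\mathcal S\mid i\in\mathcal S)\le C\omega\Lambda h\bar M(1+h'\bar M/s),$$
$$\mathbb E\big[\,|\mathcal S|\ \big|\ i\in\mathcal S\big]\le q+Ch\bar M(q\Lambda+M).$$

**3) Show that most uncrowded points are isolated.** The slab depends on the earlier weights, so we need a statement that holds for all subsets simultaneously.

**Lemma 12.** *(a) Let $A\ge2$ and $h'=128C_1As\Lambda/m\le1/2$. There is $\kappa\in[e^{-CL\Lambda_\gamma},1]$ such that the following holds on $\mathcal E_k$, for $k\ge1$. In every $U\subseteq[n]$, at most $|U|/(8A)$ indices are neither crowded nor $\kappa$-isolated with respect to $F_k$.*

*(b) Let $L/3\le k<L$ and $h'=C_2s\Lambda/(mL)\le1/2$, for a large constant $C_2$. On $\mathcal E_k$, outside an event of probability $\epsilon$, the following holds. In every $U$ with $|U|\le s_0$, at most $|U|/16$ indices are neither crowded nor isolated with respect to $F_k$.*

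Lemmas 11 and 12 together give (2).

**4) Use many layers at once.** For the sharp dependence on $L$, the last hidden layer is not enough. We freeze the activation patterns and choose new weights that carry the features of a middle layer forward through neurons active on the whole dataset. Lemma 5(a) then applies to a constant fraction of all $Lm$ neurons. The frozen NTK has a determinant that is polynomial in the weights, so invertibility passes back to the original weights almost surely.

## 5 Conclusion

**Summary and implications.** The width needed for an invertible NTK is governed by whether each subset of the data has as many effective parameters as points. For well-spread data only the global count matters. Minimum overparameterization therefore does not require high dimension.

**Limitations.** The bounds match for data in general position, with the qualifications stated after Theorem 1. For deep networks we also need $m=\tilde\Omega(d+L^2)$. The eigenvalue exponents are not optimized, and within logarithmic factors of the threshold they give only a quasi-polynomial bound. At much larger widths the eigenvalue bounds reviewed in Section 2 are stronger. Corollary 8 uses a rescaled output.

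**Future work.** It remains to find the exact order of $\lambda_{\min}(K)$ between the threshold and the infinite-width regime, and to treat depths beyond $\sqrt m$.

## A Background material

**Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). For $\eta\le1$, an average of $m$ iid variables of subexponential norm $O(b)$ deviates from its mean by more than $\eta b$ with probability at most $2e^{-c\eta^2m}$.

**The ε-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Suppose that a class of sets has VC dimension at most $v$, and that $m\ge C\alpha^{-1}(v\log(2/\alpha)+\log(2/\epsilon'))$. Then, with probability at least $1-\epsilon'$, a sample of $m$ iid points meets every member of measure at least $\alpha$. We use this for the sets $\{g\ge\eta\}$, where $g$ ranges over a $j$-dimensional function space and $\eta\in\mathbb R$. They have VC dimension at most $j+1$.

**The arc-cosine formula** (Cho and Saul, 2009). For unit vectors $a,b$ at angle $\vartheta$ and standard Gaussian $w$,
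$$2\,\mathbb E[\sigma(\langle w,a\rangle)\sigma(\langle w,b\rangle)]=\cos\vartheta+(\sin\vartheta-\vartheta\cos\vartheta)/\pi.$$

In the proofs of the theorems we allow failure probability $O(\epsilon)$. Rescaling $\epsilon$ changes only the constants.

## B Proofs for Section 3

### B.1 Proof of Lemma 2

(a) The activation patterns on $S$ are constant near $\theta$. A neuron that does not switch acts on $S$ as the identity or as zero. By induction over the layers, every preactivation, and also the output, therefore has the form
$$\langle a,x\rangle+\sum_jb_j\sigma_j(x),\qquad x\in S.$$
Here the $\sigma_j$ are the outputs of the switching neurons in earlier layers. The coefficients are polynomials in $\theta$ that do not depend on $x$.

The $N$ switching neurons and the output have at most $d(N+1)+N(N+1)/2$ such coefficients in total. They determine the outputs on $S$ through a polynomial map, so the chain rule bounds the rank. If $L=2$, then $f(x)=\langle a_0,x\rangle+\sum_{j\le N}\chi_j(x)\langle a_j,x\rangle$ on $S$ with fixed indicators $\chi_j$. This has $d(N+1)$ coefficients.

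(b) We may assume $D\le1$. Write each vector as $p_j=c_jp_1+e_j$, where $e_j\perp p_1$, $c_j\ge1/2$ and $\|e_j\|\le D$. Switching forces $|\langle w,p_1\rangle|\le2\max_j|\langle w,e_j\rangle|$. The two sides are independent. The left has bounded density, and the right has mean at most $CD\sqrt{\log n}$. ∎

### B.2 Proof of Lemma 3

Up to a null set, $i\in\mathcal S$ exactly when $|\langle u,\hat p_i\rangle|<\tan\alpha\,|\langle u',\hat p_i\rangle|$. This has probability $2\alpha/\pi=h$.

Let $\vartheta$ be the angle between $p_i$ and $p_j$. We may assume $\sin\vartheta>0$. The pair $(\langle u,\hat p_i\rangle,\langle u,\hat p_j\rangle)$ has density at most $1/(2\pi\sin\vartheta)$. Conditioning on $u'$ and using $\tan\alpha\le2h$ gives
$$\mathbb P(i,j\in\mathcal S)\le\frac{4\tan^2\alpha}{2\pi\sin\vartheta}\,\mathbb E|\langle u',\hat p_i\rangle\langle u',\hat p_j\rangle|\le\frac{8h^2}{\pi\sin\vartheta}.$$
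Finally, $\sin\vartheta\ge\operatorname{dist}_\pm(\hat p_i,\hat p_j)/\sqrt2$. ∎

### B.3 Proof of Lemma 4

Put $T_0=[n]$. Let $T_{j+1}$ consist of those $i\in T_j$ for which
$$\mathbb P(i\in\mathcal S\text{ and }i\text{ is }\kappa\text{-isolated in }\mathcal S\cap T_j)<h/2.$$
Each such index contributes more than $h/2$ to the left side of (2) with $T=T_j$. Hence $|T_{j+1}|\le|T_j|/A$, and $T_t=\emptyset$.

Draw $R=\lceil2h^{-1}\log2n\rceil$ independent copies of $(w,w')$. With probability at least $1-n(1-h/2)^R\ge1/2$, the following holds: for every $j$ and every $i\in T_j\setminus T_{j+1}$, one of the slabs contains $i$ as a $\kappa$-isolated point of $\mathcal S\cap T_j$. Work on this event.

Suppose that $\|YD_wz\|\le\mu$ for all $2R$ vectors $w$ drawn, and put $e_j=\sum_{i\notin T_j}|z_i|$. For each slab,
$$\Big\|\sum_{i\in\mathcal S}\pm z_iy_i\Big\|=\|Y(D_w-D_{w'})z\|\le2\mu.$$
The terms outside $T_j$ have total norm at most $2e_j$. Isolation thus gives $\kappa|z_i|\le2(\mu+e_j)$ for $i\in T_j\setminus T_{j+1}$. Therefore
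$$e_{j+1}+\mu\le(3n/\kappa)(e_j+\mu).$$
Since $e_0=0$, we get $\|z\|_1+\mu\le1$. In particular, $z$ is not a unit vector.

For each of the $2R$ vectors, $\|YD_wz\|\le\mu\|z\|$ holds on a subspace of $V$ of codimension $\operatorname{rank}_\mu(YD_w|_V)$. We have shown that these subspaces intersect trivially, so their codimensions sum to at least $\dim V$. Taking expectations gives
$$2R\,\mathbb E\operatorname{rank}_\mu(YD_w|_V)\ge\tfrac12\dim V.$$
The claim follows from $R\le3h^{-1}\log2n$. ∎

### B.4 Proof of Lemma 5

(a) Each new matrix multiplies the expected dimension of the common kernel by at most $1-p$. Apply Markov's inequality.

(b) Fix $V$, and regard a batch of $k$ of the matrices as maps on $V$. Put $H_a=\mu^2I_V+\sum_{j\le a}B_j^*B_j$. Let $V_a$ be the span of its eigenvectors with eigenvalue below $2\mu^2$. Then $\dim V_a$ is nonincreasing, and $H_a^{-1}\succeq P_{V_a}/(2\mu^2)$, where $P$ denotes orthogonal projection. Hence
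$$\frac{\det H_{a+1}}{\det H_a}=\det(I+B_{a+1}H_a^{-1}B_{a+1}^*)\ge(3/2)^{\operatorname{rank}_\mu(B_{a+1}|_{V_a})}.$$
Taking logarithms, summing and taking expectations gives
$$kp\log(3/2)\,\mathbb E\dim V_k\le\dim V\cdot\log(1+mb^2/\mu^2).$$
Choose $k=\lceil5Ap^{-1}\log(1+mb^2/\mu^2)\rceil$. Then $\dim V_k\le\dim V/A$ with probability at least $1/2$. Among $\lceil\log_2(t/\epsilon)\rceil$ independent batches, one succeeds with probability at least $1-\epsilon/t$.

Start from $V^0=\mathbb R^n$ and repeat this step $t$ times with fresh batches, each time replacing $V$ by $V_k$. The hypothesis on $m$ supplies enough matrices. Let $G$ be the stack of all $m$ matrices. With probability at least $1-\epsilon$ we obtain subspaces $V^0\supseteq\dots\supseteq V^t=\{0\}$ such that
$$\|Gz\|\ge\mu\|P_{V^{j-1}\ominus V^j}z\|\qquad\text{for }z\in V^{j-1}.$$

Write any $z$ as $z_1+\dots+z_t$ with $z_j\in V^{j-1}\ominus V^j$, and put $e_j=\sum_{i\le j}\|z_i\|$. Then
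$$\mu\|z_j\|\le\|G(z_j+\dots+z_t)\|\le\|Gz\|+\sqrt m\,b\,e_{j-1}.$$
Thus $e_j+\|Gz\|\le(2\sqrt m\,b/\mu)(e_{j-1}+\|Gz\|)$. Iterating gives $\|z\|\le(2\sqrt m\,b/\mu)^t\|Gz\|$. ∎

### B.5 Proof of Theorem 1

(a) There is nothing to prove if $n\le d$. Otherwise fix $S$ with $|S|>d$. If $K\succ0$, Lemma 2(a) gives $N\ge1$ and then $N\ge|S|/(2d)$. Lemma 2(b) gives $\mathbb EN\le Cm\sqrt{\log n}\operatorname{diam}S$. Apply Markov's inequality to the set attaining the maximum in $M_d$.

For (b) and (c), put $M=M_q^\pm\le m$ and fix $i$. For $\rho\ge1/(2M)$, the definition of the load gives
$$\#\{j:\operatorname{dist}_\pm(x_i,x_j)\le\rho\}\le2qM\rho.$$
So at most $q$ points lie within distance $1/(2M)$ of $x_i$. Split the others into $O(\Lambda)$ dyadic shells. Conditionally on $i\in\mathcal S$, each shell contributes at most $ChqM$ points to the slab in expectation, by Lemma 3. If $|\mathcal S|>s$, the shells contribute at least $s-q+1$ points. Hence
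$$\mathbb P(|\mathcal S|>s\mid i\in\mathcal S)\le Ch\omega M\Lambda.$$
If $|\mathcal S|\le s$, all its points are $\gamma$-isolated with respect to $Y=X$. Thus (2) holds with $\kappa=\gamma$ and $h=c/(A\omega M\Lambda)$. Lemma 4 then supplies the hypotheses of Lemma 5 for $B_a=XD_{w_a}$, with
$$p\ge\frac{c}{A\omega M\Lambda^2},\qquad \mu=\Big(\frac\gamma{3n}\Big)^t,\qquad b=\sqrt n.$$

(b) Take $A=2$ and any $t$ with $2^t>n$. Then $pm\ge\Lambda$. Apply Lemma 5(a) and (1), noting that all $v_a\ne0$ almost surely.

(c) Take $A=2n^{1/t}$. Lemma 5(b) needs only $m\ge Ct^2A^2\omega M\Lambda_\gamma^4$, which holds since $t\le\Lambda$. Also $\min_a|v_a|\ge\epsilon/m$ with probability at least $1-\epsilon$. Now (1) gives $\lambda_{\min}(K)\ge e^{-Ct^2\Lambda_\gamma}$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 9

Let $a,b$ be unit vectors at angle $\vartheta$ and distance $D>0$. Let $a',b'$ be their images under a fresh layer. The arc-cosine formula gives
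$$\mathbb E\|a'-b'\|^2=\varphi(D)^2:=D^2-\tfrac2\pi(\sin\vartheta-\vartheta\cos\vartheta).$$
The function $1/\varphi(D)-1/D$ is continuous and positive on $(0,2]$, and it tends to $1/(3\pi)$ at zero. It therefore lies in $[c,C]$. In particular, $\varphi(D)\asymp D$.

The quantities $\|a'\|^2$, $\|a'-b'\|^2$ and $\|a'\|^2-\|b'\|^2$ are averages of $m$ iid variables. Their means are $1$, $\varphi(D)^2$ and $0$. Since $\sigma$ is 1-Lipschitz, the subexponential norms are $O(1)$, $O(D^2)$ and $O(D)$. With $\eta=c/L$, Bernstein's inequality bounds the deviations by $\eta$, $\eta D^2$ and $\eta D$, except with probability $6e^{-cm/L^2}$. Then
$$\|\hat a'-\hat b'\|^2=\frac{\|a'-b'\|^2-(\|a'\|-\|b'\|)^2}{\|a'\|\|b'\|}=(1+O(\eta))\varphi(D)^2.$$

Apply this conditionally at each layer, using homogeneity, and take a union bound over layers and pairs. The norms stay in $[1/2,2]$. The normalized distances satisfy
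$$1/D_l=(1+O(\eta))(1/D_{l-1}+\zeta_l),\qquad \zeta_l\in[c,C].$$
Hence $1/D_l\asymp1/D_0+l$. ∎

### C.2 Proof of Lemma 10

Condition on the earlier layers and fix a support of size $j$. The functions $g_{l,z}$ with this support lie in a space of dimension at most $j$. Apply the ε-net theorem to the rows of $W_l$ with
$$\alpha=\frac{C_1j\Lambda}{2m},\qquad \epsilon'=\frac{\epsilon}{L(2n)^j}.$$
If $\alpha>1$ there is nothing to prove. Otherwise the theorem applies for large $C_1$, since $L\le m$. Under the premise of (3), one of the sets $\{\pm g_{l,z}\ge\eta\}$ has measure at least $\alpha$ and so contains a row. The corresponding entry of $F_lz$ has modulus at least $\eta\sqrt{2/m}$. A union bound over supports and layers proves (3).

Next, $g_{l,z}(u)-g_{l,z}(-u)=\langle u,F_{l-1}z\rangle$. This has modulus at least $\|F_{l-1}z\|/2$ with probability at least $1/2$. Hence $\mathbb P_u(|g_{l,z}(u)|\ge\|F_{l-1}z\|/4)\ge1/4$, and (3) gives (4). ∎

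### C.3 Proof of Lemma 11

For $\rho\ge r_0$ put $\nu(\rho)=\max\{2q\bar M\rho,(2\bar M\rho)^2\}$. By the definition of $M$, every Euclidean ball of radius $\rho$ contains at most $\nu(\rho)$ data points, and $n\le\nu(1/L)$. Considering the balls around $x_i$ and $-x_i$ gives
$$\#\{j:\varrho_{ij}\le\rho\}\le2\nu(\rho).$$
Since $l\ge1$, Lemmas 3 and 9 show that every $j$ far from $i$ satisfies
$$\mathbb P(j\in\mathcal S\mid i\in\mathcal S)\le\frac{Ch}{\min\{\|x_i-x_j\|,1/L\}}\le\frac{Ch}{\max\{r_0,\varrho_{ij}\}}.$$

We sum this bound over the far indices, first without weights and then with weights $\pi_{ij}$. At most $2q$ indices have $\varrho_{ij}\le r_0$, and they contribute at most $Chq\bar M$ to either sum. The others lie in $O(\Lambda)$ dyadic shells $\rho<\varrho_{ij}\le2\rho$ with $r_0\le\rho<1/L$.

Without weights, a shell contributes at most $Ch(q\bar M+\bar M^2\rho)$. Summing, and adding the at most $q$ indices that are not far, proves the second claim.

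With weights, a shell contributes at most
$$Ch(q\bar M+\bar M^2\rho)\min\{1,h'/\rho\}\le Ch\bar M(q+h'\bar M).$$
Sum over the shells and apply Markov's inequality at level $(s-q+1)/2$ to get the first claim. ∎

### C.4 Proof of Lemma 12

Put $\gamma_*=\gamma(4\sqrt m)^{-L}$ and $\eta=\gamma_*h'/(32sn^{5/2})$. We first prove a small-ball estimate.

**Lemma 13.** *Assume $\mathcal E_{l-1}$. Let $z\in\mathbb R^U$, and let $I\subseteq U$ be a nonempty set of indices that are uncrowded in $U$ and have $|z_i|\ge1$. Then*
$$\mathbb P_u(|g_{l,z}(u)|\ge\eta)\ge\frac{h'|I|}{8s}.$$

*Proof.* Take a slab $\mathcal S'$ of density $h'$ on the columns of $F_{l-1}$. For $i\in I$, (5) and Markov's inequality give
$$\mathbb P(i\in\mathcal S',\ |\mathcal S'\cap U|\le s)\ge h'/2.$$
At most $s$ of these events occur together, so their union has probability at least $h'|I|/(2s)$.

On this union, $(D_w-D_{w'})z$ has norm at least one and at most $s$ nonzero entries. Independence of the data and (4) give $\|F_{l-1}(D_w-D_{w'})z\|\ge\gamma_*$. Since $\nabla g_{l,z}(u)=F_{l-1}D_uz$ almost everywhere, it follows that
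$$\mathbb P_u(\|\nabla g_{l,z}(u)\|\ge\gamma_*/2)\ge\frac{h'|I|}{4s}.$$

The function $g_{l,z}$ depends on at most $n$ orthonormal coordinates of $u$. On the last event, one partial derivative thus has modulus at least $\gamma_*/(2\sqrt n)$. Along any coordinate line the function has at most $n+1\le2n$ affine pieces. On a piece with such a slope, the set $\{|g_{l,z}|<\eta\}$ has length at most $4\eta\sqrt n/\gamma_*$. The Gaussian density is below $1/2$, so
$$\mathbb P_u\big(|g_{l,z}(u)|<\eta,\ \|\nabla g_{l,z}(u)\|\ge\gamma_*/2\big)\le\frac{4n^{5/2}\eta}{\gamma_*}=\frac{h'}{8s}.$$
Subtracting proves the lemma. ∎

*Proof of Lemma 12(a).* Put $\kappa=\eta/(n\sqrt m)$, which lies in the stated range. Let $I_0$ be the set of indices that are neither crowded nor $\kappa$-isolated in $U$, and assume that it is nonempty. For each $i\in I_0$ choose $z^{(i)}\in\mathbb R^U$ with $z^{(i)}_i=1$ and $\|F_kz^{(i)}\|<\kappa$.

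Let $z$ be the sum of these vectors with independent random signs. Conditioning on all signs except the $i$th shows that $|z_i|\ge1$ with probability at least $1/2$. So for some choice of signs, $|z_i|\ge1$ on at least half of $I_0$. Also $\|F_kz\|<n\kappa=\eta/\sqrt m$. Lemma 13 and (3) now force
$$\frac{h'|I_0|}{16s}<\frac{C_1|U|\Lambda}{m},$$
which gives $|I_0|<|U|/(8A)$.

*Proof of Lemma 12(b).* Fix a nonempty $U$ with $|U|\le s_0$. Reveal the $km$ neurons of the first $k$ layers in order. Let $Z$ be the space of $z\in\mathbb R^U$ such that $g_{l,z}(u)=0$ for every revealed neuron $u$, where $l$ is its layer. The support of $Z$ is the union of the supports of its elements, and it can only shrink.

Call a step in layer $l$ *live* if $\mathcal E_{l-1}$ holds and the support of $Z$ contains more than $|U|/16$ uncrowded indices. At a live step, a large multiple of a generic element of $Z$ has all these coordinates at least one in modulus. By Lemma 13, the next neuron lowers $\dim Z$ with conditional probability at least $p=h'|U|/(128s)$.

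The dimension can drop at most $|U|$ times, whereas $kmp\ge C_2|U|\Lambda/384$. Compare with a binomial variable and apply Chernoff's bound. For large $C_2$, the probability that every step is live is at most
$$e^{-kmp/8}\le(\epsilon/(2n))^{|U|}.$$
These bounds sum to at most $\epsilon$ over all $U$.

On $\mathcal E_k$, inequality (4) shows that the final space $Z$ equals $\ker F_k\cap\mathbb R^U$. Its support is exactly the set of indices that are not isolated in $U$. If more than $|U|/16$ of them are uncrowded, then every step was live. ∎

### C.5 Proof of Theorem 6

**Part (a).** Let $\mathcal G$ be the event of Lemma 9. On $\mathcal G$, almost surely no preactivation vanishes. Let $N$ neurons switch on a fixed set $S$. Applying Lemma 2(b) conditionally in each layer gives
$$\mathbb E[N\mathbf 1_{\mathcal G}]\le Cm\sqrt{\log n}\sum_{l=1}^{L-1}\min\{\operatorname{diam}S,1/l\}\le Cm\Lambda^{3/2}\min\{1,L\operatorname{diam}S\}.$$
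If $|S|>d$ and $K\succ0$, Lemma 2(a) gives $N\ge1$ and $|S|\le2dN+N^2$. Hence $N\ge\frac13\min\{|S|/d,\sqrt{|S|}\}$. Markov's inequality for the maximizing set proves (a), the case $n\le d$ being trivial. Taking $S=[n]$ also proves the rank bound stated after the theorem.

**Part (c).** Condition on $W_1,\dots,W_{L-2}$ satisfying $\mathcal E_{L-2}$, and put $Y=F_{L-2}$. Take $A=2n^{1/t}$, and take $h'$ and $\kappa$ from Lemma 12(a). The width assumption gives $h'\le1/2$ and $h'\bar M/s\le1$.

Choose $h=c/(A\omega\Lambda\bar M)$. By Lemma 11, a point of the slab is crowded in it with conditional probability at most $1/(8A)$. A point crowded in $\mathcal S\cap T$ is also crowded in $\mathcal S$. Applying Lemma 12(a) with $U=\mathcal S\cap T$ therefore bounds the left side of (2) by $h|T|/(4A)$.

Lemma 4 gives the hypothesis of Lemma 5(b) with
$$p\ge\frac{c}{A\omega\Lambda^2LM},\qquad \log(1/\mu)\le CtL\Lambda_\gamma,\qquad b=2\sqrt n.$$
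That lemma needs only $m\ge Ct^2A^2\omega L^2M\Lambda_\gamma^4$, which holds. Together with (1) and $\min_a|v_a|\ge\epsilon/m$, it yields $\lambda_{\min}(K)\ge e^{-CLt^2\Lambda_\gamma}$.

**Part (b).** Let $C_3\ge12$ be a large constant. Put $k=L-2$ if $L\le C_3\sqrt\Lambda$, and $k=\lfloor L/2\rfloor$ otherwise. In both cases $k\ge L/3$. Take $h'$ from Lemma 12(b). Again $h'\le1/2$ and $h'\bar M/s\le1$. Condition on $W_1,\dots,W_k$ satisfying $\mathcal E_k$ and the conclusion of that lemma.

Choose $\Pi\in\mathbb R^{s_0\times m}$ of norm at most one that is injective on the span of any at most $s_0$ columns of $F_k$. A generic matrix of small norm works. Put $Y=\Pi F_k$. In sets of size at most $s_0$, isolation with respect to $Y$ and to $F_k$ coincide.

Let $l>k$, assume $\mathcal E_{l-1}$, and take a slab of density $h=c/(\omega\Lambda\bar M)$ on the columns of $F_{l-1}$. Lemma 11 and the width assumption give
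$$\mathbb P(i\text{ is crowded in }\mathcal S\mid i\in\mathcal S)\le\frac1{16},\qquad \mathbb P(|\mathcal S|>s_0\mid i\in\mathcal S)\le\frac{2q+M}{s_0}\le\frac1{16}.$$
By Lemma 12(b), the expected number of points not isolated in $\mathcal S\cap T$ is at most $3h|T|/16$. There are finitely many subsets, so isolation implies $\kappa$-isolation for some $\kappa>0$. Thus (2) holds with $A=2$. By Lemma 4, each neuron $w$ of layer $l$ satisfies, conditionally on the earlier neurons,
$$\mathbb E\operatorname{rank}(YD_w|_V)\ge p\dim V\quad\text{for all }V,\qquad p=\frac{c}{\omega\Lambda^2LM}.\tag{6}$$

*Case $L\le C_3\sqrt\Lambda$.* Here $pm\ge\Lambda$. By Lemma 5(a), the matrices $YD_w$ of the last hidden layer have trivial common kernel with probability at least $1-\epsilon$. The same then holds for the matrices $F_{L-2}D_w$, and (1) gives $K\succ0$.

*Case $L>C_3\sqrt\Lambda$.* Call the last $\lceil m/2\rceil$ neurons of each layer $k+2,\dots,L-1$ *probes*. There are at least $Lm/6$ probes, and $pLm/6\ge\Lambda$. Apply Lemma 5(a) to them using (6), with $YD_w$ replaced by the identity whenever $\mathcal E_{l-1}$ fails. On $\mathcal E_{L-1}$, outside an event of probability $\epsilon$, we obtain
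$$\bigcap_{\text{probes }w}\ker(YD_w)=\{0\}.\tag{7}$$

On $\mathcal E_{l-1}$, the normalized inputs to a layer $l>k$ have diameter at most $C/L$. By Lemma 2(b), a neuron there switches on the dataset with probability at most $1/2$. By symmetry, it is active on the whole dataset with probability at least $1/4$. Chernoff's bound shows that, outside a further event of probability $Le^{-cm}\le\epsilon$, each such layer has at least $m/20\ge s_0+1$ always-active neurons among its first $\lfloor m/2\rfloor$. Designate $s_0$ of them as *carriers* and one more as the *collector*.

Now freeze the activation patterns. Let $\Sigma_l(x_i)$ be the diagonal activation matrix of layer $l$ at $x_i$, and consider
$$\tilde f_i(\theta')=(2/m)^{(L-1)/2}\,W_L'\Sigma_{L-1}(x_i)W'_{L-1}\cdots\Sigma_1(x_i)W_1'x_i.$$
Let $K_\Sigma(\theta')$ be the Gram matrix of the gradients of these polynomials. Then $K=K_\Sigma(\theta)$. Choose $\theta'$ as follows.

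- The first $k$ layers keep their weights.
- The carriers of layer $k+1$ have incoming weights $\Pi$.
- In each later hidden layer, the weights from the preceding carriers to the carriers form the identity matrix.
- Each collector after layer $k+1$, and the output, receives weight one from the collector and any probes of the preceding layer.
- All other weights are zero.

At $x_i$, the carriers of each layer hold a positive multiple of $y_i$, with a factor independent of $i$. Each probe has exactly one path of nonzero weights to the output, and its intermediate neurons are always active. Hence the derivatives with respect to the weights from the preceding carriers into a probe $w$ form a positive multiple of $YD_w$. By (7), $\det K_\Sigma(\theta')\ne0$.

Thus $\det K_\Sigma$ is a nonzero polynomial. There are only finitely many patterns $\Sigma$, and the unconditioned Gaussian vector $\theta$ almost surely avoids the zero sets of all the nonzero polynomials among them. Therefore $\det K\ne0$ with probability $1-O(\epsilon)$. ∎

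### C.6 Proof of Corollary 7

Put $k=d-1$. The data are almost surely in general position. For independent uniform points, $\mathbb P(\operatorname{dist}_\pm(x,x')\le r)\le(Cr)^k$. So the probability that some $j$ points have $\operatorname{dist}_\pm$-diameter at most $r$ is at most
$$n\binom{n-1}{j-1}(Cr)^{k(j-1)}\le n\Big(\frac{en(Cr)^k}{j-1}\Big)^{j-1}.$$
Summing over $j\ge2$ shows that, with probability tending to one, every set of $j$ points has diameter at least
$$r_j=\frac{c}{\log n}\Big(\frac jn\Big)^{1/k}n^{-1/(k(j-1))}.$$

If $d>\log n$, take $s=d$ and $q=\lceil d/2\rceil$. Then $\omega\le2$ and $r_j\ge c/\log n$ for all $j$.

If $d\le\log n$, take $q=s=d$, so that $\omega\le\log n$. For $d<j\le2+\log n$ we have $r_j\ge cn^{-\beta}/\log n$. For larger $j$ we have $r_j\ge c(j/n)^{1/k}/\log n$. Since $1/k\le\beta$, it follows that $j^a/r_j=\tilde O(n^a+n^\beta)$ for all $j>d$ and $a\in\{1/2,1\}$.

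In both cases $\omega M_q^\pm=\tilde O(n/d+n^\beta)$ and $\omega M_{q,L}=\tilde O(\sqrt n+n^\beta/L)$. Part (b) of each theorem, with $\epsilon=1/n$, proves sufficiency.

For necessity, the set $S=[n]$ gives $M_d\ge n/(2d)$ and $M_{d,L}\ge\sqrt n$. This is enough when $d\ge4$, because then $\beta<1/2$. For $d\in\{2,3\}$, take $\Theta(r^{-k})$ disjoint caps of radius $r=n^{-\beta}\log n$. The expected number of caps with at least $d+1$ points is of order
$$r^{-k}(nr^k)^{d+1}=(\log n)^{kd}\to\infty.$$
These events are pairwise negatively correlated, so by Chebyshev's inequality one occurs with probability tending to one. It gives $M_d=\tilde\Omega(n^\beta)$ and $M_{d,L}=\tilde\Omega(n^\beta/L)$. Now apply part (a) of each theorem.

Finally, fix $d$. A uniform point lies within distance $r$ of the span of $d-1$ others with probability $O(r)$. A union bound shows that the data are $(d,n^{-d-1})$-independent with probability tending to one. Part (c), with a fixed $t>2/\xi$, gives the eigenvalue bound. ∎

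### C.7 Proof of Corollary 8

With probability $1-O(\epsilon)$, we have $\lambda_{\min}(K)\ge\lambda=n^{-O(1)}$, all weights are $n^{O(1)}$, and all preactivations on the data have modulus at least $n^{-O(1)}$. The last claim holds because each preactivation is conditionally Gaussian with standard deviation at least $1/2$, by Lemma 9 when $L\ge3$.

The activation patterns are therefore constant on a ball of radius $r=n^{-O(1)}$ around $\theta_0$. On this ball, $J$ has norm and Lipschitz constant at most $\Gamma=n^{O(1)}$. Decrease $r$ so that $2\Gamma^2r\le\lambda/2$. Take $\alpha=4\Gamma\sqrt n/(\lambda r)$ and step size $(\alpha\Gamma)^{-2}$.

Let $e$ be the current residual. A step has length at most $\|e\|/(\alpha\Gamma)$. If it stays in the ball, it replaces $e$ by $(I-\Gamma^{-2}\bar J^TJ)e$, where $\bar J$ is the average Jacobian along the step. Since $\|\bar J^TJ-K\|\le\lambda/2$, the residual shrinks by a factor $1-\lambda/(2\Gamma^2)$.

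Initially $\|e\|\le\sqrt n$. By induction, the total length of the steps is at most $2\Gamma\sqrt n/(\alpha\lambda)=r/2$, so the iterates never leave the ball. ∎
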